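# THE SHARPNESS ADVANTAGE OF GOSSIP AT FIXED NOISE AND ALL HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In deep linear networks with label noise, gossip SGD is known to have lower expected Hessian sharpness than centralized SGD at any fixed horizon, provided the noise is small enough for that horizon. We determine what happens when the noise amplitude $\sigma$ is fixed and training continues indefinitely. With sharpness capped at the stability boundary, a single noise threshold gives a strict advantage at every horizon, and we identify the gap up to constant factors. The cap is inactive on every sample path for order $\sigma^{-2}$ steps, and it stays inactive forever with probability $1-e^{-\Omega(\sigma^{-2})}$. After both methods reach the flattest minima, a gap of $\Gamma\sigma^2+O(\sigma^3)$ remains, where $\Gamma$ is explicit and independent of widths and initialization. The cap cannot be removed in general. Rare noise sequences can make gossip diverge while centralized SGD stays bounded, which reverses the uncapped comparison after order $\sigma^{-2}$ steps.

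## 1 INTRODUCTION

Gossip training lets workers average their parameters with a few peers instead of synchronizing globally. The resulting disagreement acts as an implicit penalty on curvature (Zhu et al., 2023). Anonymous (2026), cited below as [SEG], observes that gossip stabilizes language-model pre-training and supports the observation with a theorem on deep linear networks. Near any stable fit, the expected sharpness of the averaged model after $N$ steps is below that of centralized SGD by a multiple of $\sigma^2$, whenever $\sigma\le\sigma_N$.

The closed-form threshold $\sigma_N$ constructed there is $O(N^{-2})$. A separate slow-time argument covers some horizons between order $\sigma^{-1}$ and order $\sigma^{-2}$, but it degenerates near the flattest fits. [SEG] leaves open both a threshold covering all $N\lesssim\sigma^{-2}$ and the ordering at fixed noise over infinite time.

Two obstacles arise at long horizons. Both methods drift toward the same minimal sharpness, so the leading slow-time gap vanishes. In addition, the updates are polynomial, so an extremely rare escape can dominate an expectation. We show that the advantage survives the first obstacle and that the second can reverse it.

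**Our contributions.**

- **One threshold for all horizons.** We prove matching upper and lower bounds on the capped sharpness gap for every $N\ge2$ (Theorem 1). For the uncapped gap of [SEG], this raises the threshold to $\sigma_N=cN^{-1/2}$. After a burn-in independent of $\sigma$, the bounds extend from near-fit initializations to the whole basin of stable fits.
- **The long-run gap.** We compute the gap that remains at the flattest fits, both in expectation and as a time average along one run (Theorem 2).
- **Optimality.** For every architecture, admissible learning rate and mixing matrix, we exhibit instances in which the uncapped ordering reverses at all horizons beyond $C\sigma^{-2}$ (Theorem 3). Hence the order $N^{-1/2}$ and the order of the failure exponent in Theorem 1 are best possible.

## 2 Related Work

**Decentralized Training.** The closest work is [SEG], whose model, phase map and slow flow we adopt. Gu et al. (2023) derive slow dynamics for Local SGD on bounded slow-time intervals. Wang & Johansson (2026) compute the stationary disagreement in a model with a frozen Hessian. Versini et al. (2026) expand the stationary bias of decentralized SGD under strong convexity, building on Dieuleveut et al. (2020). Our long-run gap comes from a bias of this kind, here in a nonconvex problem with a continuum of minima. Decentralized methods can also diverge without suitable smoothness (Hong et al., 2020) or have heavier tails than centralized SGD (Gurbuzbalaban et al., 2022). Our divergence starts at a stable minimum, with identical data distributions and arbitrarily small bounded noise.

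**Dynamics Near Flat Minima.** Reducing noisy dynamics through the limit map of the noiseless system goes back to Falconer (1983) and Katzenberger (1991). Li et al. (2022) and Shalova et al. (2024) apply it to noisy gradient descent. Mulayoff & Michaeli (2020) find the minimal sharpness of linear networks. MacDonald & Vidal (2026) show that sharpness is Morse–Bott along the flattest minima. For deterministic gradient descent, they use invariant normal lines to obtain remainders proportional to the distance from those minima. Our Lemma C.2 is a stochastic, multi-worker version of that idea.

**Proof Techniques.** Lemma C.5 adapts the weak-error telescoping of Talay & Tubaro (1990); see Feng et al. (2019) for uniform-in-time weak errors of SGD. Appendix D uses the monotonicity of gradient-flow-solution sharpness due to Kreisler et al. (2023). It also uses the observation of Hutzenthaler et al. (2011) that doubly exponential growth outweighs an exponentially small probability.

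## 3 Notations and Preliminaries

### 3.1 Decentralized Training

We keep the setting of [SEG]. The network is $x\mapsto xg(\theta)$, where $g(\theta)=W_D\cdots W_1\in\mathbb R$ has depth $D\ge2$ and arbitrary hidden widths. Inputs are uniform on $\{\pm1\}$. Labels are $px+\sigma\zeta$, where $p\ne0$ and $\zeta$ is bounded, centered, of unit variance and independent of $x$. Up to an additive constant, the population loss is $L=\frac12(g-p)^2$.

Each of $m\ge2$ workers draws $K$ fresh samples per step. Let $\omega_{i,t}$ be the minibatch mean of $x\zeta$. These variables are iid, symmetric and bounded, with variance $1/K$. From a common initialization $\theta_0$,

$$\theta_{i,t+1}=\sum_j\mathcal W_{ij}\Big[\theta_{j,t}-\eta\big(g(\theta_{j,t})-p-\sigma\omega_{j,t}\big)\nabla g(\theta_{j,t})\Big].\tag{1}$$

For gossip (label $\mathrm D$), $\mathcal W$ is nonnegative, symmetric and doubly stochastic, with $0<\|\mathcal W-J\|_2<1$ and $J=\mathbf 1\mathbf 1^\top/m$. Centralized SGD (label $\mathrm C$) is (1) with $J$ in place of $\mathcal W$ and the same samples. For $A\in\{\mathrm C,\mathrm D\}$, let $q^A_1=1,q^A_2,\dots,q^A_m$ be the squared mixing eigenvalues. A bar denotes the worker mean.

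### 3.2 Sharpness and Slow Dynamics

Sharpness is $\lambda(\theta)=\lambda_{\max}(\nabla^2L(\theta))$. The diagonal entries of the Hessian are $(\partial_kg)^2$, so $\lambda\ge\max_k(\partial_kg)^2\ge0$. With $\widehat\lambda=\min\{\lambda,2/\eta\}$, the uncapped and capped gaps are

$$\Delta_N=\mathbb E\big[\lambda(\bar\theta^{\mathrm D}_N)-\lambda(\theta^{\mathrm C}_N)\big],\qquad\widehat\Delta_N=\mathbb E\big[\widehat\lambda(\bar\theta^{\mathrm D}_N)-\widehat\lambda(\theta^{\mathrm C}_N)\big].$$

On the manifold of fits $\mathcal M=\{g=p\}$, sharpness equals $h=\|\nabla g\|^2$. Its minimum there is $h_\flat=D|p|^{2-2/D}$, attained on a set $\mathcal M_\flat$. Put $\phi=h-h_\flat$. The *stable fits* form $\mathcal M_\eta=\{y\in\mathcal M:\eta h(y)<2\}$, and we assume $\eta h_\flat<2$. The *basin* $\mathcal B$ consists of all $\theta_0$ from which noiseless gradient descent converges to a stable fit $y^\dagger=y^\dagger(\theta_0)$.

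The slow flow $\Phi^A_s$ of [SEG] is generated on $\mathcal M_\eta$ by

$$V_A=-b_A(h)\operatorname{grad}h,\qquad b_A(h)=\frac{\eta^3h}{2mK}\sum_{j=1}^m\frac{q^A_j}{1-q^A_j(1-\eta h)^2},$$

where $\operatorname{grad}$ is the gradient along $\mathcal M$. Write $U_A(s,y)=\phi(\Phi^A_s(y))$ for the excess sharpness left at slow time $s$.

The result we strengthen is the following.

**Theorem 0 ([SEG], Theorems 1 and E.1).** *For each $\theta_*\in\mathcal M_\eta$ there are $\varepsilon_*,c_*>0$ and, for each $N\ge2$, a number $\sigma_N>0$, such that $\Delta_N\le-c_*\sigma^2/4$ whenever $\|\theta_0-\theta_*\|\le\varepsilon_*$ and $0<\sigma\le\sigma_N$.*

Positive constants $c,C$ may change between lines but never depend on $\sigma$ or on time. We write $a\asymp b$ for $cb\le a\le Cb$.

## 4 How Long Gossip Keeps Its Sharpness Advantage

### 4.1 Sharpness reduction at every horizon

One expression describes the gap on all time scales:

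$$\mathcal R_N=\sigma^2+\min\{N\sigma^2,1\}\;U_{\mathrm C}(N\sigma^2,y^\dagger).$$

**Theorem 1 (Horizon-independent noise threshold; informal).** *Every stable fit has a neighborhood of initializations and a single threshold $\sigma_0>0$ such that*

$$-C\mathcal R_N\le\widehat\Delta_N\le-c\mathcal R_N\le-c\sigma^2\qquad\text{for all }N\ge2\text{ and }0<\sigma\le\sigma_0.$$

*Moreover, $\Delta_N=\widehat\Delta_N$ for $N\le c\sigma^{-2}$, and with probability at least $1-e^{-c/\sigma^2}$ the cap is never reached. The same holds on any compact subset of $\mathcal B$ from a step $N_0$ on, with $N_0$ independent of $\sigma$.*

The second term of $\mathcal R_N$ reflects the faster descent of gossip along $\mathcal M$. It first grows linearly and then decays exponentially. The first term persists, and its eventual coefficient is explicit.

**Theorem 2 (Long-run gap; informal).** *For $N\ge C\sigma^{-2}\log(1/\sigma)$, we have $\widehat\Delta_N=-\Gamma\sigma^2+O(\sigma^3)$, where*

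$$\Gamma=\frac{9\eta^2D(D-1)^2|p|^{4-6/D}}{2mK}\sum_{j=2}^m\frac{q^{\mathrm D}_j}{1-q^{\mathrm D}_j(1-\eta h_\flat)^2}>0.\tag{2}$$

*With probability at least $1-e^{-c/\sigma^2}$, the long-run time average of the uncapped sharpness difference obeys the same formula.*

Theorem C.1 contains the full versions of both results.

**Why errors do not accumulate.** For a general loss, fluctuations along $\mathcal M$ could raise sharpness by order $\sigma^2$ and compete with the gap. Here the normal line through a flattest fit is invariant under every sampled update. Motion along $\mathcal M$ is therefore proportional to the distance from $\mathcal M_\flat$, and its fluctuations die out together with that distance.

### 4.2 Rare reversals

**Theorem 3 (The cap is necessary; informal).** *For every architecture, mixing matrix and learning rate with $\eta h_\flat<2$, there are stable fits with the following property. Suppose that $\zeta$ is uniform, or that $\zeta$ has any admissible law and $K$ is large enough. Then for all small $\sigma>0$, centralized SGD is bounded on every path, gossip diverges with probability at least $e^{-C/\sigma^2}$, and*

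$$\Delta_N\ge\exp(2^{N/2})\qquad\text{for all }N\ge C\sigma^{-2}.$$

See Theorem D.1 for the full version. In these instances the largest valid threshold $\sigma_N$ in Theorem 0 has order exactly $N^{-1/2}$.

**Mechanism.** Independent noise drives gossip toward flatter fits. A noise pattern that persists along a nonconsensus eigenvector of $\mathcal W$ drives it toward sharper ones. Centralized SGD averages such a pattern away.

## 5 Conclusion

At a fixed small noise level, gossip keeps its sharpness advantage throughout training, outside an event of probability $e^{-\Omega(\sigma^{-2})}$. That event cannot affect the first $c\sigma^{-2}$ steps, but it can dominate the uncapped expectation after $C\sigma^{-2}$ steps. This answers the fixed-noise question of [SEG] positively for capped sharpness and negatively for uncapped sharpness.

## A Discussion and Limitations

**Mathematical scope.** We retain scalar inputs and outputs, bounded label noise and fixed symmetric mixing. Apart from $\Gamma$, the constants are not evaluated. Theorem 3 does not decide the case of two-point noise with small minibatches.

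**Dependence on earlier results.** Theorem 0 is used once, for finitely many initial steps in Theorem C.1(d). The other facts we need from [SEG] are rederived below. Some burn-in for distant initializations is to be expected, since [SEG, Appendix H.4] reports positive early gaps there.

## B Fitted Geometry and the Phase Map

At a fit $y$, write $\nu=\nabla g/\sqrt h$, $P_y=I-\nu\nu^\top$ and $\gamma=1-\eta h$. Put $\hat s=\min\{s,1\}$ and $G=U_{\mathrm C}-U_{\mathrm D}$.

### B.1 The flattest fits

Part (i) below is essentially known (Mulayoff & Michaeli, 2020; MacDonald & Vidal, 2026). Part (ii) provides control on the possibly unbounded set $\mathcal M_\eta$.

**Lemma B.1.** *(i) We have $\phi\ge0$ on $\mathcal M$. If $y\in\mathcal M_\flat$, then $\nabla g$ is parallel to $\nu(y)$ along the whole line $y+\mathbb R\nu(y)$, and*

$$g(y+x\nu)=\operatorname{sgn}(p)\big(|p|^{1/D}+\operatorname{sgn}(p)\,x/\sqrt D\big)^D.\tag{B.1}$$

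*(ii) Throughout $\mathcal M_\eta$, $\ \phi(y)\le C\|y\|^2\|\operatorname{grad}h(y)\|^2$.*

*Proof.* Let $u_i=W_i\cdots W_1$ and $v_i=(W_D\cdots W_{i+1})^\top$, with $u_0=v_D=1$, and let hats denote unit vectors. Then $v_i^\top u_i=p$ and $\nabla_{W_i}g=v_iu_{i-1}^\top$. Hence $h=\sum_ih_i$, where $h_i=\|v_i\|^2\|u_{i-1}\|^2$. For $1\le i<D$ put $\chi_i=\langle\hat u_i,\hat v_i\rangle^2$. Since $\prod h_i\prod\chi_i=p^{2D-2}$,

$$\phi=\Big[h-D\big(\textstyle\prod h_i\big)^{1/D}\Big]+D\big(\textstyle\prod h_i\big)^{1/D}\Big[1-\prod\chi_i^{1/D}\Big].\tag{B.2}$$

(i) Both brackets are nonnegative. They vanish exactly when all $h_i$ agree and $v_i=pu_i/\|u_i\|^2$. In that case $W_i\hat u_{i-1}=w\hat u_i$ and $W_i^\top\hat u_i=w\hat u_{i-1}$, with $w=|p|^{1/D}$. The $i$th block of $\nu$ is $\operatorname{sgn}(p)\hat u_i\hat u_{i-1}^\top/\sqrt D$. Moving by $x\nu$ preserves both relations, with $w$ replaced by $w+\operatorname{sgn}(p)x/\sqrt D$. This proves (i).

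(ii) On $\mathcal M_\eta$, each $h_i$ is below $2/\eta$ and their product is at least $p^{2D-2}$. So all $h_i$ lie in a fixed compact interval of $(0,\infty)$. The first bracket of (B.2) vanishes, together with its gradient, when the $h_i$ agree. The second is at most $\sum(1-\chi_i)$. Define $M_i=h_{i+1}\hat u_i\hat u_i^\top-h_i\hat v_i\hat v_i^\top$. Since

$$\|M_i\|_F^2=(h_{i+1}-h_i)^2+2h_ih_{i+1}(1-\chi_i),$$

we get $\phi\le C\sum_i\|M_i\|_F^2$.

The curve $(W_i,W_{i+1})\mapsto(e^{tM_i}W_i,\,W_{i+1}e^{-tM_i})$ stays in $\mathcal M$. At $t=0$ it has speed at most $\|M_i\|_F\|y\|$ and changes $h$ at rate $2\|M_i\|_F^2$. Thus $2\|M_i\|_F\le\|y\|\|\operatorname{grad}h\|$. □

### B.2 The slow flow for all time

We use Glaeser's inequality. If $f\ge0$ has $C^2$ norm at most $M$ on a fixed neighborhood of a compact set, then on that set $\|\operatorname{grad}f\|^2\le CMf$ and $\sqrt f$ is $C\sqrt M$-Lipschitz. This follows from a Taylor expansion along $-\operatorname{grad}f$.

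**Lemma B.2.** *Slow orbits from a compact set $\mathcal K\subset\mathcal M_\eta$ exist for all $s\ge0$ and stay in a compact subset of $\mathcal M_\eta$. Uniformly on $\mathcal K$ and in $s$:*

*(i) $\|\operatorname{grad}h\|^2\asymp\phi$, and every smooth function vanishing on $\mathcal M_\flat$ is $O(\sqrt\phi)$.*

*(ii) $-CU_A\le\partial_sU_A\le-cU_A$, and $G\asymp\hat s\,U_{\mathrm C}$.*

*(iii) $\|U_A(s,\cdot)\|_{C^2}\le Ce^{-cs}$ and $\|\operatorname{grad}U_A\|\le Ce^{-cs}\sqrt{U_A}$. The functions $\sqrt{U_A}$ and $\sqrt G$ are Lipschitz in $y$.*

*Proof.* Along a nonconstant orbit, Lemma B.1(ii) gives the Łojasiewicz-type bound

$$\frac{\|\dot y\|}{\|y\|}=\frac{-\dot\phi}{\|y\|\|\operatorname{grad}h\|}\le-C\frac{d}{ds}\sqrt\phi .$$

So $\|y\|$ stays bounded and the orbit has length $O(\sqrt{\phi(y(0))})$. Since $h$ decreases, the compactness claim follows.

Lemma B.1(ii) and Glaeser's inequality give $\|\operatorname{grad}h\|^2\asymp\phi$, and hence the bounds on $\partial_sU_A$. Every orbit therefore converges to a point of $\mathcal M_\flat$, and the length bound completes (i).

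On compact sets, $1+c\le b_{\mathrm D}/b_{\mathrm C}\le C$. Thus $U_{\mathrm D}(s,y)=U_{\mathrm C}(s',y)$ for some $s'\in[(1+c)s,Cs]$. It follows that $(1-e^{-cs})U_{\mathrm C}\le G\le(1-e^{-Cs})U_{\mathrm C}$, which proves (ii).

For (iii), write $V_A=-\operatorname{grad}B(h)$ with $B'=b_A$, and extend $B(h)$ off $\mathcal M$ by nearest-point projection. The extension is minimal on $\mathcal M_\flat$. Along an orbit, its Hessian is therefore at least $-C\sqrt\phi\,I\succeq-Ce^{-cs}I$. This bound is integrable, so the linearized flow from any time to any later time is uniformly bounded. Variation of constants then bounds the first three derivatives of $\Phi^A_s$ by $C(1+s)^2$. Interpolating on a slightly larger compact set gives

$$\|U_A\|_{C^2}\le C\|U_A\|_{C^0}^{1/3}\|U_A\|_{C^3}^{2/3}\le Ce^{-cs}.$$

Glaeser's inequality, applied to $U_A$ and to $G\ge0$, gives the remaining claims. □

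### B.3 The phase map

Fix one algorithm. Give states $X=(\theta_i)_i$ the norm $\|X\|^2=m^{-1}\sum_i\|\theta_i\|^2$, and identify $\theta$ with $(\theta,\dots,\theta)$. Write (1) as $X_{t+1}=F(X_t,\sigma\omega_t)$, and set $F(X)=F(X,0)$. The *phase* $\Pi(X)=\lim_tF^t(X)$ is defined whenever this limit is a stable fit. The next lemma is [SEG, Lemma F.1] with derivatives of all orders.

**Lemma B.3.** *The domain of $\Pi$ is open, and $\Pi$ is smooth on it. For compact $\mathcal K\subset\mathcal M_\eta$ there are $r_0>0$ and $\rho<1$ such that*

$$\|F(X)-\Pi(X)\|\le\rho\|X-\Pi(X)\|\quad\text{if }\Pi(X)\in\mathcal K\text{ and }\|X-\Pi(X)\|\le r_0.$$

*At a consensus state, $\nabla\Pi\,Z=\nabla y^\dagger\bar Z$ for either algorithm. At $y\in\mathcal M_\eta$ this equals $P_y\bar Z$, and*

$$\partial_\xi\Pi(F(y,\xi))\big|_{\xi=0}=0,\qquad\frac1{2K}\sum_i\partial_{\xi_i}^2\Pi(F(y,\xi))\big|_{\xi=0}=V_A(y).\tag{B.3}$$

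*Proof.* The Jacobian $\nabla F(y)=\mathcal W\otimes(I-\eta h\nu\nu^\top)$ is symmetric. It fixes consensus tangent vectors and strictly contracts their orthogonal complement. Hence, at a small distance $d$ from the stable fits, one step contracts $d$ by a fixed factor, moves the state by $O(d)$, and has Jacobian norm at most $1+Cd$. Nearby orbits therefore converge geometrically, with bounded products of Jacobians.

By induction on $k$, the $k$th derivative of $F^t$ grows at most polynomially in $t$. Interpolation between $C^0$ and $C^{k+1}$ makes $F^{t+1}-F^t$ exponentially small in $C^k$. So $F^t\to\Pi$ in every $C^k$ near $\mathcal M_\eta$. The identity $\Pi=\Pi\circ F^t$ extends this to the whole domain.

Along a consensus orbit, the mean of a linearized perturbation evolves independently of $\mathcal W$. This gives the formulas for $\nabla\Pi$. For $y=\Pi(X)$ and $Z=X-y$, they imply $P_y\bar Z=O(\|Z\|^2)$, which gives the stated contraction.

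Finally, $F(y,\xi)=y+\eta\sqrt h\,(\mathcal W\xi)\otimes\nu$, which proves the first identity in (B.3). Let $e_j$ be orthonormal mixing eigenvectors and put $E_j=\sqrt m\,e_j\otimes\nu$. Differentiating $\Pi\circ F=\Pi$ twice gives

$$(1-q^A_j\gamma^2)\nabla^2\Pi[E_j,E_j]=-\eta P_y\nabla^3L[\nu,\nu]=-\eta\operatorname{grad}h.$$

The second expression in (B.3) equals $\frac{\eta^2h}{2mK}\sum_jq^A_j\nabla^2\Pi[E_j,E_j]$, which is $V_A$. □

## C A Horizon-Independent Noise Threshold

**Theorem C.1.** *In the setting of Section 3, let $\mathcal K_0\subset\mathcal B$ be compact. There are $\sigma_0,c,C>0$ and an integer $N_0$ such that the following hold for all $\theta_0\in\mathcal K_0$ and $0<\sigma\le\sigma_0$.*

*(a) For every $N\ge N_0$, $\ c\mathcal R_N\le-\widehat\Delta_N\le C\mathcal R_N$.*

*(b) On every path, both sharpness values are below $2/\eta$ for $N_0\le N\le c\sigma^{-2}$. On an event $E$ with $\mathbb P(E)\ge1-e^{-c/\sigma^2}$, both runs are bounded and this holds for all $N\ge N_0$.*

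*(c) For $N\ge C\sigma^{-2}\log(1/\sigma)$, $\ |\widehat\Delta_N+\Gamma\sigma^2|\le C\sigma^3$. Almost surely on $E$,*

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{N=1}^n\big(\lambda(\bar\theta_N^{\mathrm D})-\lambda(\theta_N^{\mathrm C})\big)+\Gamma\sigma^2\Big|\le C\sigma^3.$$

*(d) If $\mathcal K_0$ is a small enough closed ball around a stable fit, one can take $N_0=2$.*

We first prove one-step estimates whose errors vanish on $\mathcal M_\flat$, and use them to confine the iterates. We then estimate the tangential and normal contributions to sharpness and join the time scales. Throughout, $\sigma$ is sufficiently small, and $\mathbb E_t$ and $\mathbb P_t$ condition on the samples drawn before step $t$.

### C.1 One-step estimates

For a state $X$ with phase $y$, write $X=y+x\otimes\nu(y)+\tau$, where $x\in\mathbb R^m$ and every $\tau_i\perp\nu(y)$. Define $y^+$ and $\tau^+$ likewise for $F(X,\sigma\omega)$.

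**Lemma C.2.** *If $y$ lies in a compact subset of $\mathcal M_\eta$ and $\|X-y\|=O(\sigma)$, then, with $\phi=\phi(y)$ and a constant $\rho<1$,*

$$\begin{aligned}\|y^+-y\|&\le C(\sigma^2\sqrt\phi+\sigma\|\tau\|),\\ \|\mathbb Ey^+-y-\sigma^2V_A(y)\|&\le C(\sigma^3\sqrt\phi+\sigma^2\|\tau\|),\\ \|\tau^+\|&\le\rho\|\tau\|+C\sigma^2\sqrt\phi.\end{aligned}$$

*Proof.* Treat $y\in\mathcal M_\eta$ and small $x,\tau,\xi$ as free variables. Put $X=y+x\otimes\nu(y)+\tau$ and $X^+=F(X,\xi)$, and define the smooth maps

$$f_1=\Pi(X^+)-\Pi(X),\qquad f_2=(I\otimes P_{\Pi(X^+)})\big(X^+-\Pi(X^+)\big).$$

Suppose $y\in\mathcal M_\flat$ and $\tau=0$. By Lemma B.1(i), every update keeps all workers on the line $y+\mathbb R\nu$, on which $y$ is an isolated fit. Thus $\Pi(X)=\Pi(X^+)=y$ and $f_1=f_2=0$. By Lemma B.2(i), every derivative of $f_1$ and $f_2$ in $(x,\xi)$ is therefore $O(\sqrt\phi+\|\tau\|)$.

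Next, $f_1$ vanishes when $\xi=0$, and (B.3) gives its $\xi$-derivatives at $(x,\tau,\xi)=0$. For $x,\xi=O(\sigma)$ we obtain

$$\partial_\xi f_1=O(\sigma\sqrt\phi+\|\tau\|),\qquad\partial^2_\xi f_1=\partial_\xi^2f_1(y,0,0,0)+O(\sigma\sqrt\phi+\|\tau\|).$$

Taylor expansion in $\xi=\sigma\omega$ proves the first two bounds.

At $(x,\tau,\xi)=0$, the map $f_2$ and its first derivatives in $(x,\xi)$ vanish, while $\partial_\tau f_2=(\mathcal W-J)\otimes P_y$. Hence $f_2(y,x,0,\xi)=O(\sigma^2\sqrt\phi)$ and $\|\partial_\tau f_2\|\le\|\mathcal W-J\|_2+C\sigma$. This proves the third bound. □

### C.2 Confinement

Let $\mathcal K_1$ be the closure of the union of slow orbits from $y^\dagger(\mathcal K_0)$. Let $\mathcal K$ and $\mathcal K'$ be the sets of fits within distance $r$ and $2r$ of $\mathcal K_1$, with $r$ so small that $\mathcal K'\subset\mathcal M_\eta$. Take all constants on $\mathcal K'$. Reduce $r_0$ so that $\lambda$ is a simple eigenvalue below $2/\eta$ within distance $r_0$ of $\mathcal K'$. Choose $t_0$ so that, from step $t_0$ on, all noiseless orbits from $\mathcal K_0$ are within $r_0/2$ of their limits.

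For $t\ge t_0$, put $Y_t=\Pi(X_t)$ and $d_t=\|X_t-Y_t\|$. Let $t_{\rm ex}$ be the first such time with $Y_t\notin\mathcal K$. Initially $Y_{t_0}=y^\dagger+O(\sigma)$ and $d_{t_0}\le r_0/2+O(\sigma)$. While $Y_t\in\mathcal K'$ and $d_t\le r_0$, Lemma B.3 gives

$$d_{t+1}\le\rho d_t+C\sigma,\qquad\|Y_{t+1}-Y_t\|\le C\sigma(d_t+\sigma).$$

Set $T=\lceil\log^2(1/\sigma)\rceil$. By induction, on every path and for $t_0\le t\le t_{\rm ex}+T$, we have $Y_t\in\mathcal K'$ and

$$d_t\le\min\{r_0,\,C(\rho^t+\sigma)\},\qquad\|Y_t-y^\dagger\|\le C(\sigma+t\sigma^2).\tag{C.1}$$

In particular, $t_{\rm ex}>c\sigma^{-2}$. Define $\psi_t=\phi(Y_t)+\sigma^4e^{-t\sigma^2}$.

**Lemma C.3.** *For $T\le t<t_{\rm ex}+T$,*

$$\|\tau_t\|+\|Y_{t+1}-Y_t\|\le C\sigma^2\sqrt{\psi_t},\qquad\|\mathbb E_tY_{t+1}-Y_t-\sigma^2V_A(Y_t)\|\le C\sigma^3\sqrt{\psi_t},\tag{C.2}$$

$$|\psi_{t+1}-\psi_t|\le C\sigma^2\psi_t,\qquad\mathbb E_t\psi_{t+1}\le(1-c\sigma^2)\psi_t.\tag{C.3}$$

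*With probability at least $1-e^{-c/\sigma^2}$, we have $t_{\rm ex}=\infty$ and $\psi_t\to0$.*

*Proof.* For $t\ge T/2$ we have $d_t=O(\sigma)$, so Lemma C.2 applies. Since $\sqrt\phi$ is Lipschitz,

$$\sqrt{\phi(Y_{t+1})}\ge(1-C\sigma^2)\sqrt{\phi(Y_t)}-C\sigma\|\tau_t\|.$$

Put $\chi_t=\|\tau_t\|-M\sigma^2\sqrt{\phi(Y_t)}$ and $\rho'=(1+\rho)/2$. For a large constant $M$,

$$\chi_{t+1}\le(\rho+CM\sigma^3)\|\tau_t\|-\big(M(1-C\sigma^2)-C\big)\sigma^2\sqrt{\phi(Y_t)}\le\rho'\chi_t.$$

So for $t\ge T$ we have $\chi_t\le C(\rho')^{t/2}\le\sigma^4e^{-t\sigma^2/2}\le\sigma^2\sqrt{\psi_t}$. With Lemma C.2 this gives (C.2). Expanding $\phi$ and using $\|\operatorname{grad}h\|^2\asymp\phi$ gives (C.3).

The increments of $\log\psi_t$ are thus $O(\sigma^2)$, with conditional mean at most $-c\sigma^2$. For a small constant $\epsilon$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ shows that $(\psi_te^{c\sigma^2t/2})^{\epsilon/\sigma^2}$, stopped at $t_{\rm ex}$, is a supermartingale. By the maximal inequality, outside an event of probability $2^{-\epsilon/\sigma^2}$,

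$$\psi_t\le Ce^{-c\sigma^2t/2}\qquad(T\le t\le t_{\rm ex}).$$

When this bound holds, (C.2) shows that $Y$ travels at most $Ce^{-cS/4}$ between times $S/\sigma^2$ and $t_{\rm ex}$. Fix $S$ to make this less than $r/3$.

Before time $S/\sigma^2$, the stopped martingale part of $Y$ has increments $O(\sigma^2)$. By Azuma's maximal inequality, it stays below any fixed tolerance with probability $1-e^{-c/\sigma^2}$. For a small enough tolerance, (C.1), (C.2) and Gronwall's inequality give $\|Y_t-\Phi^A_{t\sigma^2}(y^\dagger)\|\le r/3$ up to time $\min\{S/\sigma^2,t_{\rm ex}\}$. On both events, $Y$ remains within $2r/3$ of $\mathcal K_1$, so it never exits. □

### C.3 Short horizons

**Lemma C.4.** *There are numbers $\mathcal C_N(\theta_0)=O(N^3)$, independent of $\sigma$, such that*

$$\widehat\Delta_N=\Delta_N=-\tfrac12\mathcal C_N\sigma^2+O(N^5\sigma^3)\qquad(t_0\le N\le1/\sigma).$$

*Moreover, $\|Y_T^{\mathrm D}-Y_T^{\mathrm C}\|\le CT^3\sigma^2$ on every path.*

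*Proof.* Fix the samples and let the amplitude range over $[0,\sigma]$. By (C.1), the Jacobian at step $t\le1/\sigma$ has norm at most $1+C(\rho^t+\sigma)$. Products of these Jacobians are bounded. Differentiating (1) in the amplitude and summing the forcing terms gives, in turn, $\|\partial_\sigma^kX_t\|\le Ct^{2k-1}$ for $k=1,2,3$.

At zero amplitude, the two algorithms have the same state and the same worker mean of $\partial_\sigma X_t$. So their sharpness values agree to first order, and by Lemma B.3 so do their phases. Taylor's theorem proves both claims. □

### C.4 The tangential contribution

**Lemma C.5.** *There is $\alpha>0$ such that, for all $N>T$ and $s=(N-T)\sigma^2$,*

$$\big|\mathbb E_T[\phi(Y_N)\mathbf 1_{N<t_{\rm ex}}]-U_A(s,Y_T)\big|\le C\sigma^\alpha\big(\sigma^2+G(s,Y_T)\big)+C\,\mathbb P_T(t_{\rm ex}<\infty).$$

*Proof.* For $T\le t\le N$, let $Q_t$ be the process $U_A((N-t)\sigma^2,Y_t)$ stopped at $t_{\rm ex}$. Before the exit,

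$$Q_t=U_A\big((N-t-1)\sigma^2,\Phi^A_{\sigma^2}(Y_t)\big).$$

By (C.2), the vector $Y_{t+1}-\Phi^A_{\sigma^2}(Y_t)$ is $O(\sigma^2\sqrt{\psi_t})$ and has conditional mean $O(\sigma^3\sqrt{\psi_t})$. Lemma B.2(iii) therefore gives

$$|\mathbb E_tQ_{t+1}-Q_t|\le Ce^{-c(N-t)\sigma^2}\big(\sigma^3\sqrt{Q_t\psi_t}+\sigma^4\psi_t\big)\mathbf 1_{t<t_{\rm ex}}.$$

By (C.3), $\mathbb E_T[\psi_t\mathbf 1_{t<t_{\rm ex}}]\le e^{-c(t-T)\sigma^2}\psi_T$. Put $\mathcal E=\max_t|\mathbb E_TQ_t-Q_T|$. Sum over $t$, apply Cauchy–Schwarz, and decrease $c$ to replace the factor $s$ by $\hat s$. For any $\epsilon\in(0,\frac12]$, this yields

$$\mathcal E\le C\hat se^{-cs}\Big(\sigma\sqrt{(Q_T+\mathcal E)\psi_T}+\sigma^2\psi_T\Big)\le\epsilon\hat s(Q_T+\mathcal E)+C\epsilon^{-1}\sigma^2\hat se^{-cs}\psi_T.$$

Write $G=G(s,Y_T)$. Lemma B.2(ii) gives $\hat sQ_T\le CG$ and $G\ge c\hat se^{-Cs}\phi(Y_T)$. Since $\hat s\phi(Y_T)$ is bounded, the latter implies $\hat se^{-cs}\phi(Y_T)\le CG^\alpha$ for some $\alpha\in(0,1)$. Hence

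$$\mathcal E\le C\epsilon G+C\epsilon^{-1}\sigma^2(G^\alpha+\sigma^4).$$

Take $\epsilon=\sigma^\alpha$ and use $\sigma^2G^\alpha\le\sigma^{2\alpha}(\sigma^2+G)$. Finally, $Q_N$ is bounded and equals $\phi(Y_N)$ when $N<t_{\rm ex}$. □

### C.5 The normal contribution

**Lemma C.6.** *There are constants $\Psi_A$ with $\Psi_{\mathrm C}-\Psi_{\mathrm D}=\Gamma$ such that, for $N\ge2T$ and on $\{N-T<t_{\rm ex}\}$,*

$$\mathbb E_{N-T}\big[\lambda(\bar\theta_N)-h(Y_N)\big]=\Psi_A\sigma^2+O(\varrho),\qquad\varrho=\sigma^3+T\sigma^2\sqrt{\psi_{N-T}}.$$

*Proof.* Evaluate $h,\gamma,\nu$ and all derivatives at $y=Y_{N-T}$. By (C.1)–(C.3), for $N-T\le t\le N$ we have

$$Y_t=y+O(\varrho),\qquad\theta_{i,t}=y+x_{i,t}\nu+O(\varrho),\qquad x_{i,t}:=\langle\nu,\theta_{i,t}-y\rangle=O(\sigma).$$

Put $a=\partial_\nu^3L$. By first-order eigenvalue perturbation, $a=\partial_\nu\lambda$. Projecting (1) onto $\nu$ gives

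$$x_{i,t+1}=\sum_j\mathcal W_{ij}\Big[\gamma x_{j,t}-\frac{\eta a}2x_{j,t}^2+\eta\sigma\omega_{j,t}\big(\sqrt h+x_{j,t}\partial_\nu^2g\big)\Big]+O(\varrho).\tag{C.4}$$

The linear part contracts at rate $|\gamma|<1$. During the last $T/2$ steps, $x_t$ is therefore within $O(\sigma^2+\varrho)$ of the solution of $\tilde x_{t+1}=\mathcal W(\gamma\tilde x_t+\eta\sigma\sqrt h\,\omega_t)$ with $\tilde x_{N-T}=0$. For those steps, the mode $m^{-1/2}e_j^\top x_t$ has conditional second moment

$$\sigma^2v_j+O(\varrho),\qquad v_j=\frac{\eta^2h}{mK}\,\frac{q_j^A}{1-q^A_j\gamma^2}.$$

Average (C.4) over workers and take expectations. The terms containing fresh noise vanish. Solving the resulting scalar recursion, with $1-\gamma=\eta h$, gives

$$\mathbb E_{N-T}\,\bar x_N=-\frac{a\sigma^2}{2h}\sum_jv_j+O(\varrho).$$

Also, $\lambda(\bar\theta_N)-h(Y_N)=a\bar x_N+\frac12(\partial_\nu^2\lambda)\bar x_N^2+O(\varrho)$. The expansion thus holds with the smooth coefficient

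$$\Psi_A(y)=\frac12(\partial_\nu^2\lambda)v_1-\frac{a^2}{2h}\sum_jv_j.$$

On $\mathcal M_\flat$, Lemma B.1(i) makes $\nu$ a Hessian eigenvector along the normal line. So $\lambda(y+x\nu)=\partial_x^2L(y+x\nu)$ for small $x$. By (B.1), $\Psi_A(y)$ takes a constant value $\Psi_A$ on $\mathcal M_\flat$, and there

$$a^2=9(\partial_\nu g)^2(\partial^2_\nu g)^2=9D(D-1)^2|p|^{4-6/D}.$$

The terms with $j=1$ agree for the two algorithms, so $\Psi_{\mathrm C}-\Psi_{\mathrm D}=\Gamma$. Elsewhere $\Psi_A(y)=\Psi_A+O(\sqrt{\phi(y)})$, and this error contributes $O(\varrho)$. □

### C.6 Proof of Theorem C.1

Part (b) follows from (C.1) and Lemma C.3, with $E$ the intersection of that lemma's events for the two algorithms.

For $N\ge2T$, put $\mu_A=\mathbb E[\phi(Y^A_N)\mathbf 1_{N<t_{\rm ex}}]$. Lemma C.3 gives $\mathbb E[\psi_{N-T}\mathbf 1_{N-T<t_{\rm ex}}]\le2\mu_A+C\sigma^4$. Since $\widehat\lambda$ is bounded, Lemma C.6 yields

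$$\mathbb E\widehat\lambda(\bar\theta^A_N)=h_\flat+\mu_A+\Psi_A\sigma^2+O\big(\sigma^3+T\sigma^2\sqrt{\mu_A}\big).\tag{C.5}$$

**The long-run gap.** By (C.3), $\mu_A\le Ce^{-cN\sigma^2}$. With (C.5), this proves the first claim of (c).

For the second, let $f_N=(\lambda(\bar\theta_N)-h(Y_N))\mathbf 1_{N-T<t_{\rm ex}}$. Along each residue class modulo $T$, the variables $f_N-\mathbb E_{N-T}f_N$ are bounded martingale differences. Their averages tend to zero almost surely. On $E$ we have $\psi_N\to0$, so Lemma C.6 completes (c).

**Horizons $N\ge\sigma^{-1/6}$.** Let $s=(N-T)\sigma^2$, so that $\hat s\ge\frac12\sigma^{11/6}$. By (C.1), $Y_T^A=y^\dagger+O(\sigma)$. Lemma B.2(ii)–(iii) then gives, on every path,

$$\sigma^2+G(s,Y_T^A)\asymp\sigma^2+G(s,y^\dagger)\asymp\mathcal R_N.\tag{C.6}$$

Lemma C.5 becomes $\mu_A=\mathbb EU_A(s,Y_T^A)+o(\mathcal R_N)$. Here $o(\cdot)$ refers to $\sigma\to0$, uniformly in $N$ and $\theta_0$. By Lemma B.2(ii), both $\mu_A$ and the values of $U_{\mathrm C}(s,\cdot)$ and $U_{\mathrm D}(s,\cdot)$ at $Y_T^A$ are $O(\mathcal R_N/\hat s)$. Since $\sigma\le\sqrt{\mathcal R_N}$,

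$$T^3\sigma^2\sqrt{\mathcal R_N/\hat s}\le CT^3\sigma^{1/12}\mathcal R_N=o(\mathcal R_N).$$

This controls the error in (C.5). It also controls $|U_{\mathrm D}(s,Y_T^{\mathrm D})-U_{\mathrm D}(s,Y_T^{\mathrm C})|$, by Lemma C.4 and the Lipschitz property of $\sqrt{U_{\mathrm D}}$. Subtracting the two instances of (C.5) gives

$$-\widehat\Delta_N=\Gamma\sigma^2+\mathbb EG(s,Y_T^{\mathrm C})+o(\mathcal R_N)\asymp\mathcal R_N.\tag{C.7}$$

**Horizons $N\le\sigma^{-1/6}$.** Here $\mathcal R_N\asymp\sigma^2(1+N\phi(y^\dagger))$. The coefficient $\mathcal C_N$ does not depend on the amplitude, so we may estimate it at the auxiliary amplitude $\tilde\sigma=N^{-6}$. For large $N$, both (C.7) and Lemma C.4 apply at $\tilde\sigma$, and the remainder in the lemma is $O(\tilde\sigma^2/N)$. Hence there is $N_0\ge t_0$ such that

$$\mathcal C_N\asymp1+N\phi(y^\dagger)\qquad(N\ge N_0).$$

At the actual amplitude, the remainder in Lemma C.4 is $O(\sigma^{13/6})$. This completes (a).

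**Near-fit initialization.** Carry out the construction for one closed ball in $\mathcal B$ around $\theta_*$. Keeping $\mathcal K$ and $r_0$, shrink the ball until $t_0=0$ is admissible and Theorem 0 applies. Letting $\sigma\to0$ in Theorem 0 gives $\mathcal C_N\ge c_*/2$ for $N\ge2$. Lemma C.4 then covers the finitely many horizons $2\le N<N_0$, after one further reduction of $\sigma_0$. This proves (d). □

## D Reversal of the Uncapped Comparison

A *chain fit* is a fit in which each $W_\ell$ has only its top-left entry $w_\ell$ nonzero. Call it *generic* if exactly one layer attains $\min_\ell|w_\ell|$. When $\eta h_\flat<2$, every architecture has stable generic chain fits, obtained by perturbing the balanced one. At width one, almost every stable fit is of this type.

**Theorem D.1.** *Let $\theta_0$ be a stable generic chain fit. There are $\delta,S>0$, independent of $K$ and of the law of $\zeta$, with the following property. If*

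$$\pi_\delta:=\inf_{|v|\le1}\mathbb P(|\omega_{1,0}-v|\le\delta)>0,\tag{D.1}$$

*then for all sufficiently small $\sigma>0$:*

*(a) centralized SGD stays in a fixed compact set on every path;*

*(b) $\lambda(\bar\theta_N^{\mathrm D})\to\infty$ with probability at least $\pi_\delta^{mS/\sigma^2}$;*

*(c) $\Delta_N\ge\exp(2^{N/2})$ for every $N\ge3S/\sigma^2$.*

Condition (D.1) holds for every $K$ when $\zeta$ is uniform. For a general law, let $Z=\operatorname{ess\,sup}|\zeta|\ge1$. The support of $\omega_{1,0}$ contains a grid of spacing $2Z/K$ on $[-Z,Z]$, so (D.1) holds once $K>Z/\delta$.

Both algorithms preserve the chain subspace, so we work in $\mathbb R^D$ with $g=\prod_\ell w_\ell$. Changing signs and permuting coordinates, we may assume that $p>0$ and, initially, $0<w_1<w_2\le\dots\le w_D$. Put $z_\ell=w_\ell^2$. At fits, $h=p^2\sum_\ell1/z_\ell$.

### D.1 Centralized SGD stays bounded

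For positive ordered $w$, let $\tilde w$ be the unique positive fit with the same gaps $z_{k+1}-z_k$, as in Kreisler et al. (2023). Then $h(\tilde w)$ is nondecreasing in each gap. Indeed, widening the $k$th gap lowers $\tilde z_1,\dots,\tilde z_k$ at a rate $\beta_1>0$ and raises the others at a rate $\beta_2>0$, where $\beta_1\sum_{\ell\le k}\tilde z_\ell^{-1}=\beta_2\sum_{\ell>k}\tilde z_\ell^{-1}$. Since the $\tilde z_\ell$ are ordered, $\beta_1\sum_{\ell\le k}\tilde z_\ell^{-2}\ge\beta_2\sum_{\ell>k}\tilde z_\ell^{-2}$.

We show by induction that $w>0$, that each gap lies between zero and its initial value, and that $e=g-p$ satisfies $|e|\le M\sigma$ for a large constant $M$. These conditions place $w$ in a fixed compact subset of the positive orthant. They also give $h_\flat\le h(\tilde w)\le h(\theta_0)$ and $h(w)=h(\tilde w)+O(M\sigma)$. With $r=e-\sigma\bar\omega$, the next step satisfies

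$$z_k^+-z_\ell^+=(z_k-z_\ell)\Big(1-\frac{\eta^2r^2g^2}{z_kz_\ell}\Big),\qquad|e^+|\le\rho|e|+C\sigma+O(M^2\sigma^2),$$

where $\rho=\max\{|1-\eta h_\flat|,|1-\eta h(\theta_0)|\}<1$. For large $M$ and small $\sigma$, the induction closes. This proves (a).

### D.2 A region of certain divergence

Assume $|\sigma\omega_{i,t}|\le1$, and choose $R_0\ge2$ large in terms of $p$ and $\eta$. Suppose all coordinates of all workers have one sign and modulus at least $R\ge R_0$. The local step multiplies $w_\ell$ by

$$1-\eta(g-p-\sigma\omega)g/w_\ell^2\le1-\eta R^2/2\le-R.$$

Mixing takes convex combinations, so afterwards all coordinates have the opposite sign and modulus at least $R^2$. Let $\Omega$ be the set of states with all coordinates at least $R_0$. Whatever the noise, $k$ steps after entering $\Omega$ we have

$$\lambda(\bar\theta)\ge(\partial_{w_1}g(\bar\theta))^2\ge2^{2^k}.\tag{D.2}$$

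### D.3 The ascent curve

Consider the maximal solution of $\dot y=+\operatorname{grad}h(y)$ from $\theta_0$. Since the normal is proportional to $(1/w_\ell)_\ell$,

$$\frac d{ds}(z_k-z_\ell)=4p^2\Big(\frac1{z_\ell}-\frac1{z_k}\Big).$$

The order is preserved and the gaps do not decrease. If $h$ stayed bounded, the curve would remain in a compact subset of the positive orthant while $z_2-z_1$ grew exponentially. Hence $h\to\infty$, so $z_1\to0$ and $z_D\to\infty$. Furthermore,

$$\frac{d(z_D-z_2)}{d(z_2-z_1)}\le\frac{z_1}{z_2-z_1}\to0.$$

It follows that $z_2\to\infty$ and $z_D/z_2\to1$.

Consequently $h\asymp w_2^{2D-2}$, and $\nu$ tends to the first coordinate vector. As $F$ has degree $2D-1$, we also have $\|\nabla^2F\|=O(w_2^{2D-3})$ within any bounded distance of $y(s)$. We can therefore fix $s_1$ such that every fit $y$ near $y(s_1)$ has positive coordinates and, with $\Lambda=\eta h(y)-1$, satisfies

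$$\Lambda\ge1+64\sqrt mR_0,\qquad\sup_{\|X-y\|\le1}\|\nabla^2F(X)\|\le\Lambda,\qquad\nu_1\ge\tfrac34,\qquad\min_{\ell\ge2}w_\ell\ge2R_0.\tag{D.3}$$

### D.4 Steering gossip into the divergence region

At each step we specify a target in $[-1,1]$ for each $\omega_{i,t}$, depending on the past, and require $\omega_{i,t}$ to lie within $\delta$ of it. Each step succeeds with conditional probability at least $\pi_\delta^m$.

We choose a small $\kappa$, then $\delta\ll\kappa^2$, and finally $\sigma\ll\delta$. Implied constants refer to a fixed neighborhood of $y([0,s_1])$. They do not depend on $\kappa$, $\delta$, $\sigma$ or the noise law.

Write $e=g(\bar\theta)-p$, $u_i=\theta_i-\bar\theta$ and $r_i=g(\theta_i)-p-\sigma\omega_i$. When $u$ and $r$ are $O(\sigma)$, (1) reads

$$\begin{aligned}u_i^+&=\sum_j(\mathcal W-J)_{ij}\big(u_j-\eta r_j\nabla g(\theta_j)\big),\\ \bar\theta^+&=\bar\theta-\eta\bar r\nabla g(\bar\theta)-\frac\eta m\sum_ir_i\nabla^2g(\bar\theta)u_i+O(\sigma^3).\end{aligned}\tag{D.4}$$

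Given a control $k\in\mathbb R^m$ of size $O(\kappa)$, we choose the targets so that

$$r_i=\frac e{\eta h(\bar\theta)}+\sigma k_i+O(\delta\sigma).$$

If $\bar k=0$, then (D.4) gives $e^+=O(\delta\sigma)$. When also $e=O(\delta\sigma)$, it gives $\|u^+\|\le\|\mathcal W-J\|_2\|u\|+O(\kappa\sigma)$. Starting from $e=0$ and $u=0$, the bounds $e=O(\delta\sigma)$ and $u=O(\kappa\sigma)$ therefore persist. The required targets are $O(\kappa)$, so they lie in $[-1,1]$.

**Climbing.** Since $\mathcal W\ne J$, there is $f\perp\mathbf 1$ with $\sum_if_i^2=m$ and $\mathcal Wf=\vartheta f$, where $0<|\vartheta|<1$. Use $k_t=\kappa(\operatorname{sgn}\vartheta)^tf$, and put $\Sigma_t=\sum_{j=1}^t|\vartheta|^j$. Gradients change by $O(\sigma)$ per step and across workers, so unrolling the first line of (D.4) gives

$$u_{i,t}=-\eta\sigma k_{i,t}\Sigma_t\nabla g(\bar\theta_t)+O(\delta\sigma).$$

Let $y_t$ be the fit nearest to $\bar\theta_t$. In the second line of (D.4), the term containing $\bar r$ is normal at $y_t$ up to $O(\delta^2\sigma^2)$. The next term equals $\eta^2\kappa^2\sigma^2\Sigma_t\nabla^2g\,\nabla g+O(\delta\sigma^2)$. Since $\operatorname{grad}h=2P_y\nabla^2g\,\nabla g$, projection onto $\mathcal M$ gives

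$$y_{t+1}=y_t+\beta\sigma^2(1-|\vartheta|^t)\operatorname{grad}h(y_t)+O(\delta\sigma^2),\qquad\beta=\frac{\eta^2\kappa^2|\vartheta|}{2(1-|\vartheta|)}.$$

By Gronwall's inequality, $y_t=y(\beta\sigma^2t)+O(\delta/\kappa^2)$ for $t\le s_1/(\beta\sigma^2)$. The iterates thus remain in the chosen neighborhood and arrive near $y(s_1)$.

**Seeding the instability.** Use $k=0$ for $O(\log(1/\delta))$ steps. Then $X=y+O(\delta\sigma)$ for a fit $y$ satisfying (D.3). Choose $n=O(\log(1/\sigma))$ and a real $x$ with

$$\kappa/\Lambda\le|x|\le\kappa,\qquad(-\Lambda)^n\sigma x=2R_0.$$

One step with $k=-x\mathbf 1/(\eta\sqrt{h(y)})$ produces $X=y+\sigma x\nu+O(\delta\sigma)$.

**Amplification.** Reset the clock and use zero noise targets for $n$ steps. Put $Z_t=X_t-y$. While $\|Z_t\|\le1$, (D.3) gives

$$\|Z_{t+1}-\nabla F(y)Z_t\|\le\Lambda\|Z_t\|^2+C\delta\sigma.$$

The operator $\nabla F(y)$ has norm $\Lambda$ and multiplies the consensus vector $\nu$ by $-\Lambda$. Let $\epsilon_t=\|Z_t/((-\Lambda)^t\sigma x)-\nu\|$, so that $\epsilon_0=O(\delta/\kappa)$. If $t<n$ and $\epsilon_t\le1$, then $\|Z_t\|\le4R_0/\Lambda\le1$ and

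$$\epsilon_{t+1}\le\epsilon_t+4\Lambda^t\sigma|x|+C\delta\kappa^{-1}\Lambda^{-t}.$$

By induction,

$$\epsilon_n\le\frac{8R_0}{\Lambda-1}+\frac{C\delta}\kappa\le\frac1{4\sqrt m}.$$

Every worker is now within $R_0/2$ of $y+2R_0\nu$. By (D.3), the state lies in $\Omega$.

**Completing the proof.** The three stages take at most $S/\sigma^2$ steps, where $S=1+s_1/\beta$. They succeed with probability at least $\pi_\delta^{mS/\sigma^2}$, so (D.2) proves (b). For $N\ge3S/\sigma^2$, combine (D.2), part (a) and $\lambda\ge0$ to obtain

$$\Delta_N\ge\pi_\delta^{mN/3}\,2^{2^{2N/3}}-C\ge\exp(2^{N/2}).$$

The last inequality holds because $N$ is large when $\sigma$ is small. This proves (c). □
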